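\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Type}{\mathit{Type}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}

\title{On counting subtypes in ECC: well-foundedness of cumulativity on well-formed types and normalisable terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulativity relation of the Extended Calculus of Constructions ($ECC$) is not well-founded on arbitrary terms. Ken, Natori, Tojo and Watanabe proved that it is well-founded on each of two families:
\begin{enumerate}
 \item types in a valid context,
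 \item terms having normal forms.
\end{enumerate}
We give a simpler proof of a slightly stronger statement: up to conversion, only finitely many terms lie below a member of either family. For the second family this takes a few lines. For the first, the earlier proof passes through principal types and quasi-normalisation. Ours uses no normalisation theorem and no principal types, only the Church--Rosser theorem and the elementary properties of typing. We also include a short independent proof that principal types exist.
\end{abstract}

\section{Introduction}
Induction along the cumulativity relation $\preceq$ is a natural tool for studying Luo's calculus $ECC$ \cite{Luo}, but it is not available for all terms. As reported in \cite{KNTW}, Luo noticed this in 2001, and Ken, Natori, Tojo and Watanabe found it again independently. They went on to prove well-foundedness for
\begin{enumerate}
 \item types in a valid context,
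 \item terms having normal forms.
\end{enumerate}
For the second family, they stratify the normalisable terms and build a numerical measure one stratum at a time, checking that it respects conversion. For the first, they argue by induction on quasi-normal forms. That argument rests on Luo's quasi-normalisation theorem, which in turn needs principal types, and they obtain principal types by translating derivations to and from an auxiliary type system.

In this article, we measure a term by the number of conversion classes below it. This number needs no construction and plainly respects conversion, so the only question is whether it is finite. For a normal form the answer is immediate.

The first family could now be handled by quoting the strong normalisation of $ECC$, but this would leave all the work to that theorem. We give a direct computability argument instead. It is short because nothing lies strictly below a proposition, so we never need to look inside a proof, and may declare every proof computable. The impredicativity of $\Prop$ then causes no difficulty. We need no reducibility candidates, no levels or degrees of types, and no principal types.

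In particular, the circularity that \cite{KNTW} had to guard against does not arise. To cover all three theorems of that paper, we end with a direct proof of the existence of principal types.

\section{Acknowledgement}
The well-foundedness theorems are due to \cite{KNTW}, whose multiplicative measure is the closest antecedent of our count. Computability predicates are due to Tait \cite{Tait} and, for predicative universes, to Martin-L\"of \cite{ML}. Their construction in stages follows Allen \cite{Allen} and Harper \cite{Harper}. We take infinite environments from \cite{Luo}.

Giving the proofs of impredicative propositions a trivial interpretation is an idea known from systems with definitional proof irrelevance; see Pujet and Tabareau \cite{PT} and Coquand \cite{Coq}. $ECC$ has no proof irrelevance, and our observation is that the idea nevertheless suffices for the present problem.

According to \cite{KNTW}, Luo already knew that principal types can be obtained without well-foundedness. Section \ref{sec:principal} is the familiar syntax-directed argument, which also underlies type inference in \cite{Luo} and bidirectional typing in \cite{LB}; we claim no new idea there.

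\section{Proofs of well-foundedness of $\preceq$ on the two families}

\subsection{Preliminaries}
Terms are built from variables and the universes $\Type_j$ ($j\geq -1$, where $\Type_{-1}$ is $\Prop$) by forming
\[
\Pi x{:}A.B,\quad \lambda x{:}A.M,\quad MN,\quad \Sigma x{:}A.B,\quad \langle M,N\rangle_A,\quad \pi_1M,\quad \pi_2M .
\]
We write $\equiv$ for identity up to renaming of bound variables, $Q$ for either $\Pi$ or $\Sigma$, and $B[N]$ for $[N/x]B$. Reduction contracts $(\lambda x{:}A.M)N$ to $M[N]$ and $\pi_i\langle M_1,M_2\rangle_A$ to $M_i$ anywhere in a term. It generates the conversion relation $\simeq$. The relation $A\preceq B$ is defined inductively by four clauses:
\begin{itemize}
 \item[(a)] $A\simeq B$;
 \item[(b)] $A\simeq\Type_i$ and $B\simeq\Type_j$, with $i\leq j$;
 \item[(c)] $A\simeq\Pi x{:}A_1.A_2$ and $B\simeq\Pi x{:}B_1.B_2$, with $A_1\simeq B_1$ and $A_2\preceq B_2$;
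 \item[(d)] $A\simeq\Sigma x{:}A_1.A_2$ and $B\simeq\Sigma x{:}B_1.B_2$, with $A_1\preceq B_1$ and $A_2\preceq B_2$.
\end{itemize}
Replacing $A$ or $B$ by a convertible term does not affect the height of such a derivation. We write $A\prec B$ when $A\preceq B$ and $A\not\simeq B$. The typing rules are the following, with $j\geq0$.
{\small
\begin{gather*}
(Ax)\ \frac{}{\vdash\Prop:\Type_0}\qquad
(C)\ \frac{\Gamma\vdash A:\Type_j}{\Gamma,x{:}A\vdash\Prop:\Type_0}\ (x\text{ new})\\[3pt]
(T)\ \frac{\Gamma\vdash\Prop:\Type_0}{\Gamma\vdash\Type_j:\Type_{j+1}}\qquad
(var)\ \frac{\Gamma\vdash\Prop:\Type_0}{\Gamma\vdash x:A}\ (x{:}A\text{ in }\Gamma)\\[3pt]
(\Pi1)\ \frac{\Gamma,x{:}A\vdash B:\Prop}{\Gamma\vdash\Pi x{:}A.B:\Prop}\qquad
(\Pi2),(\Sigma)\ \frac{\Gamma\vdash A:\Type_j\quad\Gamma,x{:}A\vdash B:\Type_j}{\Gamma\vdash Qx{:}A.B:\Type_j}\\[3pt]
(\lambda)\ \frac{\Gamma,x{:}A\vdash M:B}{\Gamma\vdash\lambda x{:}A.M:\Pi x{:}A.B}\qquad
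(app)\ \frac{\Gamma\vdash M:\Pi x{:}A.B\quad\Gamma\vdash N:A}{\Gamma\vdash MN:B[N]}\\[3pt]
(pair)\ \frac{\Gamma\vdash M:A\quad\Gamma\vdash N:B[M]\quad\Gamma,x{:}A\vdash B:\Type_j}{\Gamma\vdash\langle M,N\rangle_{\Sigma x:A.B}:\Sigma x{:}A.B}\\[3pt]
(\pi1)\ \frac{\Gamma\vdash M:\Sigma x{:}A.B}{\Gamma\vdash\pi_1M:A}\qquad
(\pi2)\ \frac{\Gamma\vdash M:\Sigma x{:}A.B}{\Gamma\vdash\pi_2M:B[\pi_1M]}\\[3pt]
(\preceq)\ \frac{\Gamma\vdash M:A\quad\Gamma\vdash B:\Type_j}{\Gamma\vdash M:B}\ (A\preceq B)
\end{gather*}}%
A context $\Gamma$ is \emph{valid} if $\Gamma\vdash\Prop:\Type_0$. A term $A$ is a \emph{$\Gamma$-type} if $\Gamma\vdash A:\Type_j$ for some $j$; by $(\preceq)$, we may take $j\geq 0$.

We quote only the following facts from \cite[Chapter 3]{Luo}. They do not depend on the two statements of that chapter refuted in \cite{KNTW}.
\begin{itemize}
 \item[(F1)] \emph{Church--Rosser.} Convertible terms have a common reduct.
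 \item[(F2)] \emph{Weakening and substitution.} Let $\Gamma\vdash M:A$, let $\Delta$ be valid, and let $\sigma$ be a substitution with $\Delta\vdash x\sigma:B\sigma$ for each $x{:}B$ in $\Gamma$. Then $\Delta\vdash M\sigma:A\sigma$. (For this simultaneous form, rename $\Gamma$ apart from $\Delta$, weaken, and substitute one variable at a time.)
 \item[(F3)] If $\Gamma\vdash M:A$, then $\Gamma$ is valid and $A$ is a $\Gamma$-type.
 \item[(F4)] \emph{Subject reduction.} If $\Gamma\vdash M:A$ and $M$ reduces to $N$, then $\Gamma\vdash N:A$.
\end{itemize}

Call a term \emph{atomic} if it is convertible neither to a universe nor to a term $Qx{:}A.B$. By (F1), convertible universes are equal, a universe is never convertible to a term $Qx{:}A.B$, and two convertible terms of the latter form have the same $Q$ and convertible components. Hence the shape of $B$ determines which of (b)--(d) can give $A\preceq B$, and none can if $B$ is atomic. We call this \emph{inversion}. By induction on (a)--(d), using inversion, $\preceq$ is transitive, antisymmetric up to $\simeq$, and preserved by substitution.

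Call $T$ a \emph{direct type} of $M$ in $\Gamma$ if some derivation of $\Gamma\vdash M:T$ ends with a rule other than $(\preceq)$. We shall use three observations.
\begin{itemize}
 \item[(O1)] Every type of $M$ lies above a direct type of $M$.
 \item[(O2)] A derivation of $\Gamma,x{:}A,\Gamma'\vdash M:B$ contains a shorter derivation of $\Gamma\vdash A:\Type_j$ for some $j$.
 \item[(O3)] If a $\Gamma$-type is convertible to a $Q$-term, it reduces to a $\Gamma$-type $Qx{:}A.B$. In any $\Gamma$-type of this form, $A$ is a $\Gamma$-type and $B$ is a $(\Gamma,x{:}A)$-type.
\end{itemize}
The first two are immediate by induction on derivations. The third follows from (F1), (F4) and the first two.

\subsection{Counting the terms below a term}
Some restriction on the terms is necessary. In the example of \cite{KNTW}, the term $\alpha\equiv\lambda y{:}\Prop.\Sigma x{:}\Type_0.yy$ satisfies $\alpha\alpha\simeq\Sigma x{:}\Type_0.\alpha\alpha$. Lowering the successive copies of $\Type_0$ to $\Prop$ gives an infinite decreasing sequence.

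\begin{definition}
For a term $A$, let $n(A)\in\omega\cup\{\infty\}$ be the number of conversion classes of terms $B$ with $B\preceq A$.
\end{definition}

If $B\prec A$, then the classes below $B$ form a proper subset of those below $A$, by transitivity and antisymmetry. So \emph{if $n(A)$ is finite, a decreasing sequence $A\succ A_1\succ A_2\succ\cdots$ has at most $n(A)$ members}. Thus it is enough to prove finiteness in the next two theorems. Both place a condition on the first member of the sequence only.

\begin{theorem}\label{typed}
If $A$ is a type in a valid context, then $n(A)$ is finite. Hence no infinite decreasing sequence of terms starts at $A$.
\end{theorem}

\begin{theorem}\label{normal}
If $A$ has a normal form, then $n(A)$ is finite. Hence no infinite decreasing sequence of terms starts at $A$.
\end{theorem}

In \cite{KNTW}, well-foundedness for types is stated for the types of an infinite environment. Each of these is a type in a finite initial segment, so Theorem \ref{typed} covers them.

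\begin{lemma}\label{count}
The number $n(A)$ is invariant under conversion, and it is $1$ if $A$ is atomic. Moreover,
\[
n(\Type_j)=j+2,\qquad n(\Pi x{:}A.B)\leq n(B),\qquad n(\Sigma x{:}A.B)\leq n(A)\,n(B).
\]
\end{lemma}

\begin{proof}
Invariance is clear, and the rest is inversion. Below an atomic term there is only its own class, and below $\Type_j$ there are those of $\Type_{-1},\dots,\Type_j$. Given finitely many terms below $Qx{:}A.B$, rename $x$ apart from them, which does not change $n(B)$. Each of them is then convertible to some $Qx{:}A'.B'$ with $B'\preceq B$, where $A'\equiv A$ if $Q=\Pi$ and $A'\preceq A$ if $Q=\Sigma$. Its class is determined by the classes of $A'$ and $B'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
We may assume that $A$ is normal. By (F1), it is atomic, or a universe, or of the form $Qx{:}B.C$ with $B$ and $C$ normal. Apply Lemma \ref{count} and induction on $A$.
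\end{proof}

\subsection{Types in a valid context}
We first dispose of propositions.

\begin{lemma}\label{props}
Let $\Gamma\vdash P:\Prop$.
\begin{enumerate}
 \item $P$ is convertible neither to a universe nor to a $\Sigma$-term. If $P\simeq\Pi x{:}A.B$, then $\Gamma,x{:}A'\vdash B':\Prop$ for some $A'\simeq A$ and $B'\simeq B$.
 \item $n(P)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $P$ is not atomic, then by (F1) and (F4) we may replace it by a reduct which is a universe or a $Q$-term. By (O1), this reduct has a direct type below $\Prop$. Among the rules forming universes and $Q$-terms, only $(\Pi1)$ gives such a type.

(2) We show that $S\preceq P$ implies $S\simeq P$, for all $\Gamma$ and $P$, by induction on the height of the derivation of $S\preceq P$. By (1), its last clause is (a) or (c). In case (c), $S\simeq\Pi x{:}A.C$ and $P\simeq\Pi x{:}A.B$, where $C\preceq B$ has a shorter derivation. By (1), $B$ is convertible to a term of type $\Prop$ in a larger context, so the induction hypothesis gives $C\simeq B$.
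\end{proof}

Fix the valid context $\Gamma_0$ of Theorem \ref{typed}. We extend it so that every type has fresh variables. Take a list $T_0,T_1,\dots$ in which every term occurs infinitely often. If $T_k$ is a $\Gamma_k$-type, let $\Gamma_{k+1}$ be $\Gamma_k,y{:}T_k$ with $y$ new; otherwise let $\Gamma_{k+1}$ be $\Gamma_k$. Write $\En\vdash M:T$ if $\Gamma_k\vdash M:T$ for some $k$, and hence for all larger $k$.

For the rest of this section, \emph{type} means $\Gamma_k$-type for some $k$, and we put
\[
|T|:=\{M\mid\En\vdash M:T\}.
\]
For every type $T$, the set $|T|$ contains infinitely many variables. If $S\preceq T$ are types, then $|S|\subseteq|T|$. If $Qx{:}A.B$ is a type, then so are $A$ and all $B[N]$ with $N\in|A|$, by (O3) and (F2).

\begin{definition}
A type is \emph{basic} if it is atomic or convertible to an element of $|\Prop|$. We assign sets $\Co(T)\subseteq|T|$ to types $T$ in stages, never changing a set once assigned, and call $T$ \emph{interpreted} when it has received its set.

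To \emph{close} an assignment is to repeat the following step, transfinitely, until it gives nothing new. Take every uninterpreted type $T$ convertible to a type $Qx{:}A.B$ for which $A$ and all $B[N]$ with $N\in\Co(A)$ are interpreted. According as $Q$ is $\Pi$ or $\Sigma$, put
\begin{align}
\Co(T)&=\{M\in|T| \mid MN\in\Co(B[N])\text{ for all }N\in\Co(A)\},\label{pi}\\
\Co(T)&=\{M\in|T| \mid \pi_1M\in\Co(A)\text{ and }\pi_2M\in\Co(B[\pi_1M])\}.\label{sigma}
\end{align}
The construction runs as follows.
\begin{itemize}
 \item Put $\Co(T)=|T|$ for all basic $T$, and let $\Un_{-1}$ be the set of basic types.
 \item For $j=-1,0,1,\dots$ in turn, put $\Co(T)=|T|\cap\Un_j$ for all types $T\simeq\Type_j$, close, and let $\Un_{j+1}$ be the set of types interpreted so far.
 \item After all $j$ have been treated, close once more.
\end{itemize}
\end{definition}

No universe is basic, by Lemma \ref{props}, so no type is interpreted twice. Induction on the stages shows that convertible types are interpreted at the same stage and by the same set, and that $\Co(T)$ is closed under conversion within $|T|$. With (F1), the same induction shows that the closing step does not depend on the choice of $A$ and $B$. Whenever we write $M\in\Co(T)$, this includes the assertion that $T$ is interpreted.

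Equation (\ref{sigma}) holds for every interpreted type $T\equiv\Sigma x{:}A.B$, since no such type is basic. Equation (\ref{pi}) holds whenever $T\equiv\Pi x{:}A.B$ and $A$ are interpreted, \emph{even if $T$ is basic}. Indeed, in that case Lemma \ref{props}(1) and (F2) show that $B[N]$ is basic for every $N\in|A|$, so both sides of (\ref{pi}) equal $|T|$. In either equation, all the sets mentioned are defined.

A term is \emph{neutral} if it is a variable, or is $MN$, $\pi_1M$ or $\pi_2M$ with $M$ neutral. Reducts of neutral terms are neutral, so neutral terms are atomic.

\begin{lemma}\label{interp}
Let $T$ be interpreted.
\begin{enumerate}
 \item Every neutral $M\in|T|$ belongs to $\Co(T)$.
 \item $n(T)$ is finite.
 \item If $S$ is interpreted and $S\preceq T$, then $\Co(S)\subseteq\Co(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the stage at which $T$ is interpreted.

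\emph{Case 1: $T$ is basic.} Then (1) and (3) hold because $\Co(T)=|T|$, and $n(T)=1$ by Lemmas \ref{count} and \ref{props}.

\emph{Case 2: $T\simeq\Type_j$.} A neutral element of $|T|$ is an atomic type, so it lies in $\Un_{-1}\subseteq\Un_j$. Lemma \ref{count} gives (2). In (3), we have $S\simeq\Type_i$ with $i\leq j$, and $\Un_i\subseteq\Un_j$.

\emph{Case 3: $T$ is interpreted in a closing step.} We may assume that $T\equiv Qx{:}A.B$. The induction hypothesis applies to $A$ and to all $B[N]$ with $N\in\Co(A)$. It gives (1), because $MN$, $\pi_1M$ and $\pi_2M$ are neutral if $M$ is.

For (2), take a variable $y\in|A|$ not occurring in $T$. By (1) for $A$, we have $y\in\Co(A)$, so $n(A)$ and $n(B[y])$ are finite. Apply Lemma \ref{count} to $T\equiv Qy{:}A.B[y]$.

For (3), by inversion and (O3) we may assume that $S\equiv Qx{:}A'.B'$ with $B'\preceq B$. Let $M\in\Co(S)$, so that $M\in|T|$. If $Q=\Pi$, then $A'\simeq A$, and for every $N\in\Co(A)=\Co(A')$ we get
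\[
MN\in\Co(B'[N])\subseteq\Co(B[N]).
\]
If $Q=\Sigma$, then $A'\preceq A$, and we get
\[
\pi_1M\in\Co(A')\subseteq\Co(A),\qquad \pi_2M\in\Co(B'[\pi_1M])\subseteq\Co(B[\pi_1M]).
\]
In both cases $M\in\Co(T)$.
\end{proof}

It remains to see that every type is interpreted. Say that a substitution $\sigma$ \emph{fits} a context $\Gamma$ if $x\sigma\in\Co(A\sigma)$ for each $x{:}A$ in $\Gamma$.

\begin{prop}\label{sound}
If $\Gamma\vdash L:T$ and $\sigma$ fits $\Gamma$, then $L\sigma\in\Co(T\sigma)$.
\end{prop}

\begin{proof}
Write $X^*$ for $X\sigma$. By (F2) and (F3), $T^*$ is a type and $L^*\in|T^*|$. We use induction on the height of the derivation, with the notation of the rules above. Note that if $N\in\Co(A^*)$, then $\sigma$ extended by $x\mapsto N$ fits $\Gamma,x{:}A$ and sends $B$ to $B^*[N]$.

$(Ax)$, $(C)$, $(T)$: we have $\Type_j\in\Un_{j+1}$ for every $j\geq-1$.

$(var)$: this is the assumption on $\sigma$.

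$(\Pi1)$: every element of $|\Prop|$ is basic, so $\Co(\Prop)=|\Prop|$.

$(\Pi2)$, $(\Sigma)$: the induction hypothesis puts $A^*$ and all $B^*[N]$ with $N\in\Co(A^*)$ in $\Un_j$. Since $j\geq0$, the set $\Un_j$ was obtained by closing, so it contains $Qx{:}A^*.B^*$.

$(\lambda)$: by (O2) and the induction hypothesis, $A^*$ is interpreted, and $M^*[N]\in\Co(B^*[N])$ for all $N\in\Co(A^*)$. So $T^*$ is interpreted, because the final assignment is closed. Since $L^*N\simeq M^*[N]$, equation (\ref{pi}) gives $L^*\in\Co(T^*)$.

$(pair)$: by the induction hypothesis for the first and third premises, $T^*$ is interpreted. We also have $\pi_1L^*\simeq M^*\in\Co(A^*)$ and $\pi_2L^*\simeq N^*\in\Co(B^*[M^*])$. Since $B^*[M^*]\simeq B^*[\pi_1L^*]$, equation (\ref{sigma}) gives $L^*\in\Co(T^*)$.

$(app)$, $(\pi1)$, $(\pi2)$: apply (\ref{pi}) or (\ref{sigma}) to the induction hypothesis.

$(\preceq)$: the induction hypothesis gives $M^*\in\Co(A^*)$ and $B^*\in\Un_j$. Since $A^*\preceq B^*$, Lemma \ref{interp}(3) applies.
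\end{proof}

\begin{proof}[Proof of Theorem \ref{typed}]
Let $\Gamma_0$ be $x_1{:}A_1,\dots,x_m{:}A_m$, and let $A_{m+1}$ be the given $\Gamma_0$-type. Suppose that $A_1,\dots,A_{i-1}$ are interpreted. By Lemma \ref{interp}(1), the identity substitution fits $x_1{:}A_1,\dots,x_{i-1}{:}A_{i-1}$. In this context $A_i$ has some type $\Type_j$, so Proposition \ref{sound} gives $A_i\in\Un_j$. By induction on $i$, the type $A_{m+1}$ is interpreted, and $n(A_{m+1})$ is finite by Lemma \ref{interp}(2).
\end{proof}

\section{Existence of principal types}\label{sec:principal}
This section uses only the preliminaries above. A \emph{principal type} of $M$ in $\Gamma$ is a type of $M$ in $\Gamma$ which lies below all its other types there.

\begin{theorem}
Every term having a type in $\Gamma$ has a principal type in $\Gamma$.
\end{theorem}

\begin{proof}
We use induction on the term $M$, for all $\Gamma$. By (O1), it suffices to find a type of $M$ below all its direct types.

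A universe, a variable or a pair has only one direct type. The direct types of $Qx{:}A.B$ are universes, and we take the least of them. The direct types of $\lambda x{:}A.N$ are the terms $\Pi x{:}A.B$ with $\Gamma,x{:}A\vdash N:B$, and we take $B$ principal.

Finally, let $M$ be $NN'$, $\pi_1N$ or $\pi_2N$. Every direct type of $M$ comes from a premise $\Gamma\vdash N:Qx{:}A.B$, where $Q$ is $\Pi$ for an application and $\Sigma$ for a projection. A principal type of $N$ lies below $Qx{:}A.B$. By inversion, (F3), (O3) and $(\preceq)$, we may therefore choose it of the form $Qx{:}A_0.B_0$. For every such premise, inversion then gives $B_0\preceq B$, together with $A_0\simeq A$ if $Q=\Pi$ and $A_0\preceq A$ if $Q=\Sigma$.

For an application, $\Gamma\vdash N':A$ yields $\Gamma\vdash N':A_0$, since $A_0$ is a $\Gamma$-type. So in the three cases $M$ has the type $B_0[N']$, $A_0$ or $B_0[\pi_1N]$, respectively. This type does not depend on the premise, and it lies below the corresponding direct type $B[N']$, $A$ or $B[\pi_1N]$.
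\end{proof}

\end{document}
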